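# Post-estimation Adjustments That Never Hurt and Attain the Information Bound under Symmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that fits demand by least squares and then maximizes the fitted revenue follows the predict-then-optimize (PTO) approach. Recent closed-form adjustments improve on PTO, but only asymptotically and by a vanishing fraction of its regret. We remove both limitations for symmetric noise and bounded, well-conditioned regression designs. Our policy is *safe*: its expected reward is at least that of PTO for every sample size, every parameter value, and every noise law in a nonparametric class. It is also *efficient*: under any i.i.d. law in the class with variance $0<\sigma^2<\infty$ and Fisher information $\mathcal I$, its regret is asymptotically at most $1/(\sigma^2\mathcal I)$ times that of PTO. This is a first-order gain for every non-Gaussian law.

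We construct such policies in three settings. The first is pricing with linear, log-linear or power-law demand on a compact parameter set, under a leverage condition. There, safety needs neither moments nor identical distributions. The second covers smooth nondegenerate problems on compact parameter sets, for i.i.d. noise with a known moment bound. The third is quadratic reward with unrestricted parameters and i.i.d. noise, where a safe and efficient policy exists if and only if there are at least three parameters. In the first two settings, symmetry cannot be weakened to zero mean.

## 1. Introduction

A decision-maker (DM) wants to maximize a reward $F(z,\theta)$ over decisions $z$, and learns about $\theta$ from $n$ noisy observations. Under predict-then-optimize (PTO), she computes the least-squares estimate $\hat\theta$ and takes the decision $z(\hat\theta)$ that would be optimal if the estimate were exact. Her expected regret is typically of order $1/n$.

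Albert et al. (2025) ask whether a step applied after estimation can improve this decision for all values of $\theta$ at once. For a single parameter, under a condition on the derivatives of the reward, they give a plug-in adjustment with a gain of order $n^{-2}$. The following example shows what remains open.

**Example 1 (Pricing with Linear Demand).** A firm observes demands $d_i=\theta_1-\theta_2p_i+\epsilon_i$ at prices $p_1,\dots,p_n$. It then chooses $p\in[p_L,p_U]$, with $p_L>0$, and earns $F(p,\theta)=p(\theta_1-\theta_2p)$. The optimal price is $\theta_1/(2\theta_2)$. The firm does not know the noise law, which may be heavy-tailed and may vary with the price.

This firm has three difficulties. It has two unknown parameters, a case in which Albert et al. leave open the existence of a uniformly improving data-driven adjustment. It has a fixed sample, and a limit taken under one noise law does not say whether that sample is large enough. Finally, a gain of order $n^{-2}$ removes only a vanishing share of the regret.

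The last two difficulties appear to conflict. A larger gain requires learning the shape of the noise. But under Gaussian noise the residuals are independent of $\hat\theta$, so a correction computed from them only adds variance.

We show that for symmetric noise one policy overcomes all three. Our contributions are the following.

- **Exact improvement in finite samples.** We give a closed-form price adjustment that is never worse than PTO under any independent symmetric noise (Proposition 2). It requires a compact parameter set with interior optimal prices, and a bound on leverage. In Example 1, seven observations at each of two prices are enough. For i.i.d. symmetric noise we also treat general smooth problems under a moment bound (Proposition 3), and prove a distribution-free James–Stein theorem (Proposition 4).

- **A first-order gain with no downside.** We show that the DM can switch from least squares to an efficient estimator at a cost smaller than every power of $1/n$, uniformly over symmetric noise (Proposition 5). The $n^{-2}$ gain pays this cost. The resulting policy never does worse than PTO. Under i.i.d. noise with finite variance, it reaches the asymptotic regret of a DM who knows the noise law (Theorem 1).

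- **Limits.** For quadratic reward with unrestricted parameters, such a policy exists exactly in dimension three or more. If the noise is only known to have mean zero, it need not exist even for one-parameter pricing (Proposition 1).

## 2. Related Literature

Decision-focused learning builds the optimization problem into the estimation step (Elmachtoub and Grigas 2022). Albert et al. (2025) instead correct an existing estimate, and their paper is our starting point. Our results do not contain theirs, since they require neither least squares nor a compact parameter set. Operational data analytics gives exact finite-sample improvements when the problem has a homogeneity structure (Feng and Shanthikumar 2023). For perturbations of empirical optimization, Lam and Wang (2026) show that first-order gains require correct side information, and they construct such gains asymptotically. Symmetry is our side information. What we add is that the gain can be had without a loss at any sample size or any noise law in the class.

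Improvement at every parameter value goes back to Stein (1956a) and James and Stein (1961). Brown (1979) and Ghosh and Sinha (1981) relate it to differential inequalities, and Proposition 3 uses an inequality of that kind. Non-Gaussian versions of Stein's result typically assume a known noise law or known moments (Shinozaki 1984, Evans and Stark 1996). Cellier et al. (1989) give one estimator that works for all spherically symmetric errors, but the only i.i.d. laws in that class are Gaussian. For prediction loss, the rule in Proposition 4 belongs to the double $k$-class of Ullah and Ullah (1978). To our knowledge, its exact dominance under all i.i.d. symmetric errors is new.

Stein (1956b) suggested that ignorance of a symmetric error law costs nothing asymptotically. Beran (1974), Stone (1975) and Bickel (1982) constructed adaptive estimators that confirm this. Our series estimate of the score follows Beran (1974) and Newey (1988). Choosing among estimators by estimated variance goes back at least to Jaeckel (1971). Gupta et al. (2023) and Wang and Gao (2026) give finite-sample error bounds for adaptive location estimation. We know of no earlier adaptive procedure whose risk never exceeds that of least squares.

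Our proofs also use conditioning on the magnitudes of symmetric errors (Efron 1969), the linear pivot for a ratio (Fieller 1954), and sandwich covariance estimates (White 1980).

## 3. Framework and Main Result

**Setup and Notation.** The DM observes $y=X\theta+\epsilon\in\mathbb R^n$, where $\theta\in\Theta\subseteq\mathbb R^m$. The deterministic design $X$ has rank $m$ and rows $x_i^\top$. Let $\hat\theta$ be the least-squares estimator and $e=y-X\hat\theta$ the residual vector. We write $\langle f_i\rangle=n^{-1}\sum_if_i$ and use $\odot$ for the entrywise product. Define
$$\Sigma_n=n(X^\top X)^{-1},\qquad w_i=\Sigma_n^{1/2}x_i,\qquad \hat\sigma^2=\langle e_i^2\rangle,\qquad s^2=\langle\epsilon_i^2\rangle .$$
Then $\langle w_iw_i^\top\rangle=I$ and $\hat\sigma\le s$.

**Assumption 1 (Design).** The rows $x_i$ are bounded uniformly in $i$ and $n$, and $\Sigma_n$ converges to a positive definite matrix $\Sigma$.

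The noise is *sign-symmetric* if its law is unchanged when the signs of any set of coordinates are reversed. Independent symmetric errors have this property. Given the vector of magnitudes $|\epsilon|$, the signs are then independent and uniform.

The regret of a decision $z\in Z$ is $\rho_\theta(z)=F(z(\theta),\theta)-F(z,\theta)$.

**Assumption 2 (Regular Problem).**

1. $\Theta$ is compact, $Z$ is compact and convex, and $F$ is smooth on a neighborhood of $Z\times\Theta$.
2. For $\theta\in\Theta$, the function $F(\cdot,\theta)$ has a unique maximizer $z(\theta)$ on $Z$. It is interior, and the Hessian there is negative definite.
3. The first coordinate $z_1(\theta)$ has a nonzero gradient at every $\theta\in\Theta$.

By compactness and the implicit function theorem, the maximizer is unique, interior and smooth on a neighborhood of $\Theta$. Outside that neighborhood, the PTO map $z(\cdot)$ may be any measurable function into $Z$.

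Common pricing problems have further structure.

**Assumption 3 (Ratio Structure).** $Z=[p_L,p_U]$, and for $\theta\in\Theta$ the derivative $\partial_pF(p,\theta)$ vanishes on $Z$ only at $z(\theta)$. There are affine functions $A,B$ on $\mathbb R^m$ such that:

1. $B>0$ on $\Theta$, and $A-pB$ is nonconstant for every $p\in Z$.
2. If $B(\vartheta)>0$, then $z(\vartheta)$ is the point of $Z$ nearest to $A(\vartheta)/B(\vartheta)$. Otherwise $z(\vartheta)$ is an endpoint of $Z$.

**Example 2 (Standard Demand Models).** Let $\Theta$ be compact, with $\theta_2>0$ and interior optimal prices. Assumptions 2 and 3 hold in the following cases.

- Linear demand, where $A/B=\theta_1/(2\theta_2)$.
- Log-linear demand $\exp(\theta_1-\theta_2p)$, fitted on the log scale, where $A/B=1/\theta_2$.
- Power-law demand $(\theta_1-\theta_2p)^j$ with known $j>0$, fitted after taking $j$th roots, where $A/B=\theta_1/((1+j)\theta_2)$. Here we require $\theta_1>\theta_2p_U$ on $\Theta$.

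The intercept may be known or unknown. The intercept and slope may also be linear functions of observed features.

Under Assumption 3, write $A(\hat\theta)=A(0)+a^\top y$ and $B(\hat\theta)=B(0)+b^\top y$. Let $r\le2$ be the dimension of the span of $a$ and $b$. Let $\Pi$ be the orthogonal projection onto
$$\{a\odot X\vartheta+b\odot X\vartheta':\ \vartheta,\vartheta'\in\mathbb R^m\},$$
and define the leverage $h_n=\max_i\Pi_{ii}$.

If every distinct row of $X$ occurs at least $j$ times, then $h_n\le1/j$. For an evenly spaced price grid in Example 1, the range of $\Pi$ consists of quadratic polynomials in the price, so $h_n=O(1/n)$.

We also study one problem with no bounds on the parameter.

**Example 3 (The Quadratic Problem).** Let $\Theta=Z=\mathbb R^m$ and $F(z,\theta)=z^\top(2Q\theta-Qz)$, where $Q$ is known and positive definite. This is the revenue from $m$ products with known price effects and unknown intercepts. Here $z(\theta)=\theta$ and $\rho_\theta(z)=(z-\theta)^\top Q(z-\theta)$.

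**Safety and Efficiency.** Fix a class of noise laws. A policy $z_n=z_n(y)$ is *safe* if
$$\mathbb E\rho_\theta(z_n)\le\mathbb E\rho_\theta(z(\hat\theta))\quad\text{for every }\theta\in\Theta\text{ and every law in the class.}$$

Let $H_\theta$ be the Hessian of $\vartheta\mapsto\rho_\theta(z(\vartheta))$ at $\theta$, and put $\kappa(\theta)=\frac12\operatorname{tr}(H_\theta\Sigma)$. In all our settings $\kappa$ is bounded away from zero. For i.i.d. noise with variance $0<\sigma^2<\infty$, the Fisher information is
$$\mathcal I=\sup_{\chi\in C_c^\infty}\big\{2\,\mathbb E\chi'(\epsilon_1)-\mathbb E\chi(\epsilon_1)^2\big\}.\tag{1}$$
It equals $\int f'^2/f$ if the law has an absolutely continuous density $f$, and is infinite otherwise (Huber 1981, Chapter 4). One has $\sigma^2\mathcal I\ge1$, with equality only for the Gaussian law.

A sequence of policies is *efficient* if, for every $\theta\in\Theta$ and every such law in the class,
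$$\limsup_{n\to\infty}\,n\,\mathbb E\rho_\theta(z_n)\le\kappa(\theta)/\mathcal I .$$
The right side corresponds to the Cramér–Rao covariance $\Sigma/(n\mathcal I)$ of a DM who knows the noise law.

**Theorem 1 (Safe and Efficient Adjustment).** *Suppose Assumption 1 holds. In each of the following settings there is an efficient sequence of deterministic policies that is safe at every sample size.*

*(a) Assumptions 2 and 3 hold, $h_n=O(1/n)$, and the class consists of all sign-symmetric laws.*

*(b) Assumption 2 holds, and the class consists of all i.i.d. symmetric laws with $\mathbb E\epsilon_1^6\le M\,\mathbb E\epsilon_1^4<\infty$, where $M$ is known.*

*(c) The problem is quadratic, $m\ge3$, and the class consists of all i.i.d. symmetric laws.*

*Under any i.i.d. law in the class with $0<\sigma^2<\infty$, these policies satisfy*
$$\limsup_{n\to\infty}\frac{\mathbb E\rho_\theta(z_n)}{\mathbb E\rho_\theta(z(\hat\theta))}\le\frac1{\sigma^2\mathcal I}.$$

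**Size of the Gain.** The bound is $1/2$ for Laplace noise and for Student noise with three degrees of freedom. It is zero for uniform or discrete noise. The class in (b) contains all symmetric laws bounded by $\sqrt M$, Gaussian laws with $5\sigma^2\le M$, and Laplace laws with $15\sigma^2\le M$.

The dimension and symmetry conditions are needed.

**Proposition 1 (Limits of Safe Adjustment).**

*(i) In the quadratic problem with $m\le2$, a policy that is safe under standard Gaussian noise equals PTO for almost every $y$. Hence no policy sequence is safe and efficient for the class in Theorem 1(c).*

*(ii) In Example 1, let the intercept be known and let all $p_i=1$, so that the data take the form $y_i=\theta+\epsilon_i$. Let $\Theta$ be a compact interval in $(0,\infty)$ with interior optimal prices. A policy that is safe for all i.i.d. mean-zero noise bounded by the length of $\Theta$ equals PTO on $\Theta^n$.*

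In (ii), a safe policy therefore gains nothing when $\theta$ is interior and the noise has small enough support.

## 4. Finite-sample Adjustments

The first step is an exact second-order gain in each setting. All three proofs pair $\epsilon$ with $-\epsilon$. This reverses the estimation error and leaves every even function of the residuals unchanged.

### 4.1 Pricing

Suppose Assumptions 2 and 3 hold. Let $\Delta=p_U-p_L$, and let $\eta>0$ be the least distance from an optimal price to an endpoint. Multiply $A$ and $B$ by a common positive constant so that $B\le1/\Delta$ on $\Theta$. We can write
$$\partial_pF(p,\theta)=-q_\theta(p)\,(p-z(\theta))$$
with $q_\theta$ smooth and positive. Put $\bar q_\theta=\max_pq_\theta(p)$ and $\Lambda=\max_{p,\theta}|\partial_p\log q_\theta(p)|$. Linear demand has $\Lambda=0$.

With $k=\Lambda+1/\Delta$ and $\gamma=\eta e^{-\Lambda\Delta}/(4\Delta)$, the direction of the adjustment is
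$$g(\vartheta)=\begin{cases}+1,& z(\vartheta)\le p_L+\eta/2,\\ -1,& z(\vartheta)\ge p_U-\eta/2,\\ -\gamma\min\{1,\Delta B(\vartheta)/2\}\,e^{-k(p_U-z(\vartheta))},&\text{otherwise.}\end{cases}$$
Its size is set by an estimate $\hat v$ of an unobserved variance $v$:
$$\hat v=\min_{p\in Z}\big\|(I-\Pi)\big((a-pb)\odot y\big)\big\|^2,\qquad v=\min_{p\in Z}\big\|(a-pb)\odot\epsilon\big\|^2 .$$
Computing $\hat v$ amounts to minimizing a quadratic over an interval. Unlike the usual sandwich estimate, $\hat v$ never exceeds its target.

**Proposition 2 (Distribution-free Price Adjustment).** *Suppose Assumptions 2 and 3 hold and $3rh_n<1$. Let*
$$\tilde z=z(\hat\theta)+c_0\min\{1,\hat v\}\,g(\hat\theta),\qquad c_0=\frac{\eta\,e^{-1-3\Lambda\Delta}(1-3rh_n)^2}{24(1+\Lambda\Delta)} .$$
*Then $\tilde z\in Z$, and for every $\theta\in\Theta$ and every sign-symmetric noise law,*
$$\mathbb EF(\tilde z,\theta)-\mathbb EF(z(\hat\theta),\theta)\ \ge\ \tfrac12\bar q_\theta c_0^2\;\mathbb E\big[\min\{1,v\}^2\big].$$

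Under Assumption 1 and i.i.d. noise with finite positive variance, $v$ is of order $1/n$. The guaranteed gain then has the order $n^{-2}$ found by Albert et al. Simply clipping prices to $[p_L+\eta,p_U-\eta]$ would also be safe, but it gains nothing unless PTO leaves that interval. Section 5 needs a gain whenever $v>0$.

### 4.2 General Regular Problems

Under Assumption 2, let $Q(\vartheta)=-\nabla_z^2F(z(\vartheta),\vartheta)$, and let $\mathbf e_1$ be the first coordinate vector. On a small closed neighborhood of $\Theta$ put
$$g(\vartheta)=-e^{kz_1(\vartheta)}Q(\vartheta)^{-1}\mathbf e_1,$$
and put $g=0$ elsewhere.

**Proposition 3 (Multi-parameter Adjustment).** *Suppose Assumptions 1 and 2 hold. There are positive constants $k,c_0,c,C,n_1$ such that $\tilde z=z(\hat\theta)+c_0\min\{1,\hat\sigma^2/n\}\,g(\hat\theta)$ lies in $Z$ and*
$$\mathbb EF(\tilde z,\theta)-\mathbb EF(z(\hat\theta),\theta)\ \ge\ \frac{c\,\mathbb Es^4}{n^2}-\frac{C\,\mathbb Es^6}{n^3}$$
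*for all $n\ge n_1$, all $\theta\in\Theta$, and all i.i.d. symmetric noise with a finite sixth moment.*

### 4.3 The Quadratic Problem

Let $\ell_n=\max_i\|w_i\|^2/n$ be the largest ordinary leverage. Let $\lambda_n$ be the smallest eigenvalue of $Q_n=\Sigma_n^{1/2}Q\Sigma_n^{1/2}$. We read $0/0$ as $0$.

**Proposition 4 (Distribution-free James–Stein Adjustment).** *In the quadratic problem, suppose $k_n=m-2-3m\ell_n>0$, and let*
$$\tilde z=\hat\theta-\frac{k_n\lambda_n}{n}\,\frac{\|e\|^2}{\|y\|^2}\,Q^{-1}\Sigma_n^{-1}\hat\theta .$$
*For every $\theta\in\mathbb R^m$ and every i.i.d. symmetric noise law,*
$$\mathbb E\rho_\theta(\tilde z)+\frac{\lambda_nk_n^2}{n^2}\,\mathbb E\frac{s^4}{s^2+\theta^\top\Sigma_n^{-1}\theta}\ \le\ \mathbb E\rho_\theta(\hat\theta).$$

For prediction loss, $Q=\Sigma_n^{-1}$, the rule multiplies $\hat\theta$ by $1-k_n(1-R^2)/n$. Here $R^2$ is the uncentered coefficient of determination. The only change to the James–Stein constant $m-2$ is the leverage term.

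## 5. From a Second-order to a First-order Gain

Let $L=\lceil\log n\rceil$. We write $\widetilde O(x)$ for a quantity bounded in norm by $CL^Cx$ for large $n$. The constant $C$ and the threshold for $n$ do not depend on $\theta$ or on the noise.

**An Efficient Candidate.** Enumerate the positive rationals as $f_1,f_2,\dots$ with $f_j\le j$. Let $\phi(x)=(\sin f_1x,\dots,\sin f_Lx)^\top$. For $t\in\mathbb R^n$ with $\langle t_i^2\rangle=1$, define a fitted score $\psi$ by
$$\Gamma=\langle\phi(t_i)\phi(t_i)^\top\rangle+\frac IL,\qquad\beta=\langle\phi'(t_i)\rangle,\qquad J=\beta^\top\Gamma^{-1}\beta,\qquad\psi(x)=\frac{\beta^\top\Gamma^{-1}\phi(x)}{\max\{J,1\}}.\tag{2}$$
Define also
$$N=I-\langle w_iw_i^\top\psi'(t_i)\rangle,\qquad\zeta_i=w_i\psi(t_i)+Nw_it_i,\qquad V=\langle w_iw_i^\top t_i^2\rangle,\qquad W=\langle\zeta_i\zeta_i^\top\rangle.\tag{3}$$
A hat means that these quantities are evaluated at the standardized residuals $\hat t_i=e_i/\hat\sigma$. Without a hat they are evaluated at the standardized errors $t_i=\epsilon_i/s$.

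The candidate is the one-step estimator
$$\check\theta=\hat\theta+\hat\sigma\,\Sigma_n^{1/2}\langle w_i\hat\psi(\hat t_i)\rangle .$$
The matrices $\hat V$ and $\hat W$ estimate the normalized covariances of $\hat\theta$ and $\check\theta$.

**The Switch.** Put
$$\hat\mu=\min\Big\{\lambda_{\min}(\hat V-\hat W),\ \frac1{1+\hat\sigma}\Big\},\qquad\alpha=\min\big\{1,\exp(L^3\hat\mu-2L^2)\big\}.\tag{4}$$
If $\hat\sigma=0$, set $\alpha=0$ and $\check\theta=\hat\theta$. Given a base policy $\tilde z$ and a weight $\omega$, the final decision is
$$z^\dagger=\tilde z+\alpha\omega\,\big(z(\check\theta)-\tilde z\big).\tag{5}$$
The weight $\omega$ reduces the switch when the gain of $\tilde z$ may be too small to pay for it. The analysis compares $\omega$ with a proxy $\omega_0$ that does not depend on the signs of the noise.

| Setting | Base policy $\tilde z$ | Weight $\omega$ | Proxy $\omega_0$ |
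|---|---|---|---|
| (a) | Proposition 2 | $\min\{1,n^3\hat v^2\}$ | $\min\{1,n^3v^2\}$ |
| (b) | Proposition 3 | $\min\{1,n\hat\sigma^4\}$ | $\min\{1,ns^4\}$ |
| (c) | Proposition 4 | $\min\{1,n\,e^\top e/y^\top y\}$ | $\min\{1,ns^2/(s^2+\theta^\top\Sigma_n^{-1}\theta)\}$ |

Only the following properties of these choices are used. They are verified in the proof of Theorem 1.

**Assumption 4 (Base Policy and Weight).**

1. $\tilde z\in Z$. Moreover, $\|\tilde z-z(\hat\theta)\|$ is at most $C\min\{1,s^2/n\}$ in a regular problem, and at most $Cs/n$ in the quadratic problem.
2. $\omega\in[0,1]$ is a statistic, $\omega_0\in[0,1]$ is a function of $\theta$ and $|\epsilon|$, and $\omega\le2\omega_0$ always.
3. Given $|\epsilon|$, we have $\omega=\omega_0(1+\widetilde O(n^{-1/2}))$ outside an event of probability $\widetilde O(e^{-L^2/2})$.

**Proposition 5 (Cost of Switching).** *Suppose Assumptions 1 and 4 hold and the problem is regular or quadratic. Let $K_s=1$ in the first case and $K_s=s^2$ in the second. There is $n_2$ such that, for all $n\ge n_2$, all $\theta\in\Theta$, and all sign-symmetric noise,*
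$$\mathbb E\big[\rho_\theta(z^\dagger)-\rho_\theta(\tilde z)\ \big|\ |\epsilon|\big]\le e^{-L^2/3}\,\omega_0K_s .$$

**Why Is the Switch So Cheap?** Choosing between estimators on the same data usually costs something, because the choice is correlated with their errors. Here, given the magnitudes, both errors are essentially sums of random signs. Their covariances are proportional to $V$ and $W$, which do not depend on the signs. With overwhelming probability, $\alpha$ is therefore constant up to a small *relative* error. Either $W$ is clearly smaller than $V$ and the switch helps, or $\alpha$ is smaller than every power of $1/n$.

**Proposition 6 (Efficiency).** *Under the conditions of Proposition 5, fix $\theta\in\Theta$ and an i.i.d. symmetric law with $0<\sigma^2<\infty$. Then $n\,\mathbb E\rho_\theta(z(\hat\theta))\to\kappa(\theta)\sigma^2$. If also $\sigma^2\mathcal I>1$ and $\Pr(\omega_0=1)\to1$, then*
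$$\limsup_{n\to\infty}n\,\mathbb E\rho_\theta(z^\dagger)\le\kappa(\theta)/\mathcal I .$$

**The Policy of Theorem 1.** The policy is (5) for $n\ge n_0$. The threshold $n_0$ depends on the problem, the design sequence and, in setting (b), on $M$. It does not depend on $\theta$ or on the noise law. For smaller $n$, the policy is the rule of Proposition 2 or 4 when that proposition applies, and PTO otherwise.

The value of $n_0$ given by our proof is very large, and the constant $c_0$ in Proposition 2 is conservative. Gains at small sample sizes come from Propositions 2 and 4 only. The first-order gain is asymptotic.

## 6. Conclusion

Under symmetric noise, and in the settings of Theorem 1, least-squares PTO can be replaced by a policy that is never worse and attains the information bound. This gives second-order adjustments a new role. Their own gain is small, but it is enough to cover the worst-case cost of learning the noise law. In the quadratic problem with one or two parameters there is no such gain, and safe adaptation is impossible.

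Two questions remain. One is whether the moment condition in Theorem 1(b) can be removed for every regular problem. The other is how to calibrate the switch so that it keeps the exact guarantee and acts at moderate sample sizes.

## Appendix A. Proofs in Section 4

A *sign sum* is a variable $Y=\sum_ic_iS_i$ with fixed $c_i$ and independent uniform signs $S_i$. It satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. By Cauchy–Schwarz, any two sign sums satisfy
$$\mathbb E[Y_1^2Y_2^2]\le3\,\mathbb EY_1^2\,\mathbb EY_2^2.\tag{6}$$
By Hoeffding's inequality, $|Y|$ exceeds $L$ standard deviations with probability at most $2e^{-L^2/2}$.

If $s=0$, all our policies equal PTO. We therefore assume $s>0$ and put $U=\langle w_it_i\rangle$. Then
$$\hat\theta-\theta=s\,\Sigma_n^{1/2}U,\qquad e_i=s(t_i-w_i^\top U),\qquad\hat\sigma^2=s^2(1-\|U\|^2).\tag{7}$$

For i.i.d. symmetric noise, let $\mathbb E_*$ denote expectation given the *unordered* magnitudes. Under $\mathbb E_*$ both the order and the signs are uniform. Hence
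$$\mathbb E_*UU^\top=\frac In,\qquad\mathbb E_*\|U\|^4\le\frac{3\,\mathbb E_*(\operatorname{tr}V)^2}{n^2}\le\frac{3m\ell_n}{n}.\tag{8}$$
The inequalities use (6), $\operatorname{tr}V\le n\ell_n$ and $\mathbb E_*\operatorname{tr}V=m$.

**Proof of Proposition 2.** Since $|g|\le1$ and $c_0<\eta/2$, the price $\tilde z$ lies in $Z$. Fix $\theta$ and condition on $|\epsilon|$. Write $p^*=z(\theta)$, $\bar q=\bar q_\theta$, $\lambda=c_0\min\{1,\hat v\}$, and
$$c_1=\tfrac14\eta e^{-1-3\Lambda\Delta},\qquad C_1=1+\Lambda\Delta,\qquad\delta=1-3rh_n .$$
Thus $c_0=c_1\delta^2/(6C_1)$. Let
$$\xi=A(\hat\theta)-p^*B(\hat\theta)=(a-p^*b)^\top\epsilon .$$

*Step 1: a two-point inequality.* Let $\hat\theta_\pm$ be the estimates under the noise vectors $\pm\epsilon$. Put $p_\pm=z(\hat\theta_\pm)$, $B_\pm=B(\hat\theta_\pm)$ and $\Phi_\pm=\partial_pF(p_\pm,\theta)g(\hat\theta_\pm)$. We claim that
$$\Phi_++\Phi_-\ge c_1\bar q\min\{1,\xi^2\}.\tag{9}$$

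Note that $q_\theta\ge\bar qe^{-\Lambda\Delta}$ on $Z$. At a price within $\eta/2$ of an endpoint, $\Phi\ge\bar qe^{-\Lambda\Delta}\eta/2=2\gamma\Delta\bar q$. At any other price, $|\Phi|\le\gamma\Delta\bar q$. Since $\gamma\Delta\ge c_1$, inequality (9) holds if at least one of $p_\pm$ is within $\eta/2$ of an endpoint.

Otherwise $B_\pm>0$ and $p_\pm-p^*=\pm\xi/B_\pm$. Since $B_++B_-=2B(\theta)\le2/\Delta$, the minimum in the definition of $g$ equals $\Delta B_\pm/2$. With $G(p)=q_\theta(p)e^{-k(p_U-p)}$, we obtain
$$\Phi_++\Phi_-=\tfrac12\gamma\Delta\,\xi\,\big(G(p_+)-G(p_-)\big).$$
Now $G'\ge(k-\Lambda)G\ge\bar qe^{-1-2\Lambda\Delta}/\Delta$. Also $p_+-p_-=\xi(1/B_++1/B_-)$, and $1/B_++1/B_-\ge2\Delta$. Therefore $\Phi_++\Phi_-\ge c_1\bar q\xi^2$, which proves (9).

The projection $I-\Pi$ annihilates $(a-pb)\odot X\theta$. So $y$ may be replaced by $\epsilon$ in the definition of $\hat v$, and $\lambda$ is the same for $\epsilon$ and $-\epsilon$. Since $|\partial_p^2F|\le C_1\bar q$, Taylor's theorem and (9) show that the conditional expected gain is at least
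$$\tfrac12\bar q\;\mathbb E\big[c_1\lambda\min\{1,\xi^2\}-C_1\lambda^2\big].\tag{10}$$

*Step 2: the variance estimate.* Write $\epsilon=S\odot|\epsilon|$. Let $\{u_j\}$ be an orthonormal basis of the span of $a\odot|\epsilon|$ and $b\odot|\epsilon|$. It has at most $r$ elements. Put
$$D=\sum_j\|\Pi(S\odot u_j)\|^2 .$$
Every $u$ in this span satisfies $\|\Pi(S\odot u)\|^2\le D\|u\|^2$. Also $\mathbb E\|\Pi(S\odot u_j)\|^2=\sum_i\Pi_{ii}u_{ji}^2\le h_n$. Consequently
$$(1-D)_+\,v\le\hat v\le v,\qquad\mathbb ED\le rh_n .\tag{11}$$
The rank of $\Pi$ is at most $2m$, so $D$ is a sum of at most $4m$ squared sign sums.

*Step 3: averaging over signs.* If $v=0$, then $\lambda=0$ and there is nothing to prove. Otherwise $\mathbb E\xi^2\ge v>0$. Put $\nu=\min\{1,v\}$ and $Y=\xi^2/\mathbb E\xi^2$. By (6) and (11),
$$\mathbb EY^2\le3,\qquad\mathbb E[(1-D)Y]\ge\delta,\qquad c_0\nu(1-D)_+\le\lambda\le c_0\nu .$$
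For $K=3/(2\delta)\ge1$ we have
$$\min\{1,\xi^2\}\ge\frac\nu K\min\{Y,K\}\ge\frac\nu K\Big(Y-\frac{Y^2}{4K}\Big).$$
It follows that
$$\mathbb E[\lambda\min\{1,\xi^2\}]\ge\frac{c_0\nu^2}K\Big(\delta-\frac3{4K}\Big)=\frac{c_0\nu^2\delta^2}3 .$$
So (10) is at least $\frac12\bar qc_0\nu^2(c_1\delta^2/3-C_1c_0)=\frac12\bar qC_1c_0^2\nu^2$. Use $C_1\ge1$ and average over $|\epsilon|$. ∎

**Proof of Proposition 3.** Define $\Phi_\theta(u)=\nabla\rho_\theta(z(\theta+u))^\top g(\theta+u)$. On a fixed ball around $u=0$,
$$\Phi_\theta(u)=-e^{kz_1(\theta+u)}P_\theta(u),\qquad P_\theta(u)=\nabla\rho_\theta(z(\theta+u))^\top Q(\theta+u)^{-1}\mathbf e_1 .$$
The function $P_\theta$ does not depend on $k$. It satisfies $P_\theta(0)=0$ and $\nabla P_\theta(0)=\nabla z_1(\theta)$. Hence
$$\operatorname{tr}\big(\Sigma\nabla^2\Phi_\theta(0)\big)=-e^{kz_1(\theta)}\Big(2k\,\nabla z_1(\theta)^\top\Sigma\nabla z_1(\theta)+\operatorname{tr}\big(\Sigma\nabla^2P_\theta(0)\big)\Big).$$
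By Assumption 2(3) and compactness, we can fix $k$ and $c_2>0$ so that this is at most $-4c_2$ on $\Theta$. For small $c_0$ we have $\tilde z\in Z$, because $g$ is bounded and $z(\cdot)$ is uniformly interior on the support of $g$.

The function $\Phi_\theta$ is bounded, smooth near zero, and vanishes at zero. Therefore
$$\tfrac12\big(\Phi_\theta(u)+\Phi_\theta(-u)\big)=\tfrac12u^\top\nabla^2\Phi_\theta(0)u+O(\|u\|^4)$$
for all $u\in\mathbb R^m$, uniformly in $\theta$.

Suppose first that $s^2\le n$. The step size is then $\lambda=c_0s^2(1-\|U\|^2)/n$, which is even in $\epsilon$. The change in regret is at most $\lambda\Phi_\theta(\hat\theta-\theta)+C_2\lambda^2$, where $C_2$ does not depend on $c_0$. By (7), (8) and $\ell_n=O(1/n)$, its $\mathbb E_*$-mean is at most
$$\frac{c_0s^4}{2n^2}\Big(\operatorname{tr}\big(\Sigma_n\nabla^2\Phi_\theta(0)\big)+O(1/n)\Big)+\frac{C_2c_0^2s^4}{n^2}+O\Big(\frac{s^6}{n^3}\Big).$$
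For large $n$ the first term is at most $-c_0c_2s^4/n^2$. Taking $c_0\le c_2/(2C_2)$ gives the bound $-cs^4/n^2+Cs^6/n^3$ with $c=c_0c_2/2$.

If $s^2>n$, the same bound holds after enlarging $C$, because regret is bounded. Now take expectations. ∎

**Proof of Proposition 4.** Condition on the unordered magnitudes. Put $\vartheta=\Sigma_n^{-1/2}\theta/s$, $P=1+\|\vartheta\|^2$ and $\tau=\vartheta^\top U$. By (7),
$$\pi:=\frac{\|e\|^2}{\|y\|^2}=\frac{1-\|U\|^2}{1-\|U\|^2+\|\vartheta+U\|^2}=\frac{1-\|U\|^2}{P+2\tau},\qquad|2\tau|\le P\|U\|.\tag{12}$$
In particular, $\pi\|\vartheta+U\|^2\le1$. Expanding the quadratic regret and using $Q_n^{-1}\preceq I/\lambda_n$ gives
$$\frac{\rho_\theta(\tilde z)-\rho_\theta(\hat\theta)}{\lambda_ns^2}\le-\frac{2k_n}n\,\pi\,(\|U\|^2+\tau)+\frac{k_n^2}{n^2}\,\pi .$$

Let $\varpi=(1-\|U\|^2)/(1-4\tau^2/P^2)$, with $\varpi=0$ if $\|U\|=1$. By (12), $1-\|U\|^2\le\varpi\le1$. Averaged over $U$ and $-U$, the quantity $\pi$ becomes $\varpi/P\le1/P$. The quantity $\pi(\|U\|^2+\tau)$ becomes
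$$\varpi\,\frac{P\|U\|^2-2\tau^2}{P^2}\ \ge\ \frac{\|U\|^2-\|U\|^4}P-\frac{2\tau^2}{P^2}.$$
By (8), the right side has $\mathbb E_*$-mean at least $(m-3m\ell_n-2)/(nP)=k_n/(nP)$. Therefore
$$\mathbb E_*\big[\rho_\theta(\tilde z)-\rho_\theta(\hat\theta)\big]\le-\frac{\lambda_nk_n^2s^2}{n^2P}.$$
Since $s^2/P=s^4/(s^2+\theta^\top\Sigma_n^{-1}\theta)$, rearranging and taking expectations proves the claim. ∎

## Appendix B. Proofs in Section 5

Condition on $|\epsilon|$. Since $\phi$ is odd, the objects $\Gamma,\beta,J,\psi,N,V,W$ in (2) and (3) do not depend on the signs, and $\zeta_i$ changes sign with $\epsilon_i$. Hence the coordinates of $U$ and of $T=\langle\zeta_i\rangle$ are sign sums, and
$$\mathbb EUU^\top=V/n,\qquad\mathbb ETT^\top=W/n.\tag{13}$$
Define $\mu$ and $\alpha_0$ by (4), with $V,W,s$ in place of $\hat V,\hat W,\hat\sigma$. They depend only on $|\epsilon|$. Let $\check U=\Sigma_n^{-1/2}(\check\theta-\theta)/s$.

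**Lemma 1.** *Under Assumption 1, the vectors $U,T,\check U$ are always $\widetilde O(1)$. There is an event $\mathcal G$ with conditional probability $1-\widetilde O(e^{-L^2/2})$ on which*
$$U,\,T=\widetilde O(n^{-1/2}),\qquad\check U=T+\widetilde O(n^{-1}),\qquad\alpha=\alpha_0\big(1+\widetilde O(n^{-1/2})\big).$$

*Proof.* By Assumption 1, $\|w_i\|\le K$ for a constant $K$. The function $\phi$ and its first two derivatives are $\widetilde O(1)$ on the real line. The inverses of $\Gamma$ and $\hat\Gamma$ have norm at most $L$. So the coefficient vectors of $\psi$ and $\hat\psi$ are $\widetilde O(1)$. Together with $\|U\|\le1$ and $\hat\sigma\le s$, this gives the first claim.

Let $\mathcal G$ be the event that every entry of $U$ and of $\langle w_i\phi(t_i)^\top\rangle$ is at most $KLn^{-1/2}$ in absolute value. These are $m(L+1)$ sign sums, each with variance at most $K^2/n$. So $\Pr(\mathcal G^c)\le2m(L+1)e^{-L^2/2}$. On $\mathcal G$, both $U$ and $T=\langle w_i\psi(t_i)\rangle+NU$ are $\widetilde O(n^{-1/2})$.

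By (7), on $\mathcal G$ we have $\hat\sigma/s=1+\widetilde O(1/n)$. Since $|t_i|\le\sqrt n$,
$$\hat t_i-t_i=-w_i^\top U+\widetilde O\Big(\frac{1+|t_i|}n\Big)=\widetilde O(n^{-1/2})\quad\text{for all }i.\tag{14}$$
Thus $\hat\Gamma-\Gamma$ and $\hat\beta-\beta$ are $\widetilde O(n^{-1/2})$. The same then holds for $\hat J-J$, for the difference between the coefficient vectors of $\hat\psi$ and $\psi$, and for $\hat N-N$. It follows that
$$\zeta_i=\widetilde O(1+|t_i|),\qquad\hat\zeta_i-\zeta_i=\widetilde O\big(n^{-1/2}(1+|t_i|)\big).$$
Since $\langle t_i^2\rangle=1$, the differences $\hat V-V$ and $\hat W-W$ are $\widetilde O(n^{-1/2})$. Also $|(1+\hat\sigma)^{-1}-(1+s)^{-1}|\le|\hat\sigma/s-1|$. So $\hat\mu-\mu=\widetilde O(n^{-1/2})$. The claim about $\alpha$ follows because $\log\alpha$ is $L^3$-Lipschitz in $\hat\mu$.

Finally, (14) shows that $\langle w_i\phi(\hat t_i)^\top\rangle=\widetilde O(n^{-1/2})$ on $\mathcal G$. Replacing $\hat\psi$ by $\psi$ in $\langle w_i\hat\psi(\hat t_i)\rangle$ therefore costs $\widetilde O(1/n)$. Taylor's theorem and (14) then give
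$$\langle w_i\hat\psi(\hat t_i)\rangle=\langle w_i\psi(t_i)\rangle-\langle w_iw_i^\top\psi'(t_i)\rangle U+\widetilde O(1/n)=T-U+\widetilde O(1/n).$$
Since $\check U=U+(\hat\sigma/s)\langle w_i\hat\psi(\hat t_i)\rangle$, we obtain $\check U=T+\widetilde O(1/n)$. ∎

From now on, remove from $\mathcal G$ the exceptional event of Assumption 4(3). Put $H_n=\frac12\Sigma_n^{1/2}H_\theta\Sigma_n^{1/2}$. This matrix is positive semidefinite, and $\operatorname{tr}H_n\to\kappa(\theta)$ uniformly on $\Theta$.

Suppose that $s<L$ and that $\mathcal G$ occurs. Write $Dz$ for the Jacobian of $z(\cdot)$ at $\theta$. Lemma 1 and Assumption 4(1) give
$$\tilde z-z(\theta)=s\,Dz\,\Sigma_n^{1/2}U+\widetilde O(s/n),\qquad z(\check\theta)-z(\theta)=s\,Dz\,\Sigma_n^{1/2}T+\widetilde O(s/n).$$
Expanding $\rho_\theta$ at its minimum yields
$$\rho_\theta(\tilde z)=s^2\big(U^\top H_nU+\widetilde O(n^{-3/2})\big),\qquad\rho_\theta(z(\check\theta))=s^2\big(T^\top H_nT+\widetilde O(n^{-3/2})\big).\tag{15}$$
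The first expansion also holds for $z(\hat\theta)$.

**Proof of Proposition 5.** We always have
$$\rho_\theta(z^\dagger)-\rho_\theta(\tilde z)\le\alpha\omega\,\widetilde O(K_s).\tag{16}$$
In a regular problem this holds because $\rho_\theta$ is Lipschitz on the bounded set $Z$. In the quadratic problem, convexity bounds the left side by $\alpha\omega\rho_\theta(\check\theta)$, and $\check U=\widetilde O(1)$.

By (16) and $\omega\le2\omega_0$, the event $\mathcal G^c$ contributes at most $\widetilde O(e^{-L^2/2})\,\omega_0K_s$ to the conditional expectation. For the contribution of $\mathcal G$ there are two cases, determined by $|\epsilon|$.

*Case $\mu\le1/L$.* Then $\alpha_0\le e^{-L^2}$. By Lemma 1 and (16), the contribution is at most $\widetilde O(e^{-L^2})\,\omega_0K_s$.

*Case $\mu>1/L$.* Then $s<L$ and $V-W\succeq I/L$. The function $\rho_\theta$ is convex on a ball of fixed radius around $z(\theta)$. For large $n$, that ball contains $\tilde z$ and $z(\check\theta)$ on $\mathcal G$. By convexity, Lemma 1, Assumption 4(3) and (15), on $\mathcal G$,
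$$\rho_\theta(z^\dagger)-\rho_\theta(\tilde z)\le\alpha\omega\big(\rho_\theta(z(\check\theta))-\rho_\theta(\tilde z)\big)=\alpha_0\omega_0s^2\big(T^\top H_nT-U^\top H_nU+\widetilde O(n^{-3/2})\big).$$
Since $U$ and $T$ are always $\widetilde O(1)$, restricting the expectations in (13) to $\mathcal G$ changes them by $\widetilde O(e^{-L^2/2})$. The contribution of $\mathcal G$ is therefore at most
$$\alpha_0\omega_0s^2\Big(-\frac{\operatorname{tr}H_n}{nL}+\widetilde O(n^{-3/2})\Big).$$
This is nonpositive for large $n$.

In both cases the total is at most $\widetilde O(e^{-L^2/2})\,\omega_0K_s$. This is at most $e^{-L^2/3}\omega_0K_s$ beyond a threshold that depends on neither $\theta$ nor $|\epsilon|$. ∎

**Proof of Proposition 6.** Limits of random quantities below are in probability. We have $s^2\to\sigma^2$. The sequence $s^2$ is uniformly integrable, being an average of i.i.d. integrable variables.

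*Step 1: the fitted score.* Let $\iota=\sigma^2\mathcal I$, the Fisher information of $\epsilon_1/\sigma$. Note that $J=\max_c\{2c^\top\beta-c^\top\Gamma c\}$. Fix a finite linear combination $\chi$ of sines with rational frequencies, and let $c$ be its coefficient vector. For large $n$,
$$J\ge2\langle\chi'(t_i)\rangle-\langle\chi(t_i)^2\rangle-\frac{\|c\|^2}L\ \longrightarrow\ 2\,\mathbb E\chi'(\epsilon_1/\sigma)-\mathbb E\chi(\epsilon_1/\sigma)^2 .$$

The supremum of these limits is at least $\iota$. Indeed, by symmetry, replacing a test function in (1) by its odd part cannot lower the objective. An odd function in $C_c^\infty$, together with its derivative, is the bounded pointwise limit of its $2\pi j$-periodic extensions as the integer $j$ grows. Each extension is a $C^1$ limit of sine polynomials with rational frequencies.

Hence $\Pr(J\ge\iota')\to1$ for every $\iota'<\iota$. When $J\ge1$, definition (2) gives
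$$\langle\psi'(t_i)\rangle=1,\qquad\langle\psi(t_i)^2\rangle\le1/J.\tag{17}$$

*Step 2: the covariances.* Given the unordered magnitudes, $\psi$ is fixed and the order is uniform. The matrices $w_iw_i^\top-I$ are bounded and sum to zero. For any even function $f$ determined by the unordered magnitudes, the variance formula for a random permutation gives
$$\mathbb E_*\big\|\langle(w_iw_i^\top-I)f(t_i)\rangle\big\|^2\le\frac{C\,\langle f(t_i)^2\rangle}{n-1}.$$

For $f(x)=x^2$, the right side is at most $C\max_it_i^2/(n-1)$. This tends to zero because the variance is finite. So $V\to I$.

For $f=\psi'$ and $f=\psi^2$, the right side is $\widetilde O(1/n)$. If $\iota>1$, then (17) gives $N\to0$ and
$$W=\langle\psi(t_i)^2\rangle I+o_p(1)\preceq\big(1/\iota+o_p(1)\big)I.\tag{18}$$

*Step 3: regret.* Let $Y_n=n\,\mathbb E[\rho_\theta(z(\hat\theta))\mid|\epsilon|]$, and define $Y_n^\dagger$ likewise for $z^\dagger$. In both kinds of problem, the bounds $\rho_\theta(z)\le C\|z-z(\theta)\|^2$ and $\|z(\vartheta)-z(\theta)\|\le C\|\vartheta-\theta\|$ hold globally. With (13), Assumption 4(1) and Proposition 5, they give $Y_n,Y_n^\dagger\le C(1+s^2)$ for large $n$. Both sequences are thus uniformly integrable.

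By (13) and (15), $Y_n=s^2\operatorname{tr}(H_nV)+o_p(1)\to\kappa(\theta)\sigma^2$. This proves the first claim.

Now let $\iota>1$. By (18) and $V\to I$, with probability tending to one we have $\mu\ge2/L$ and $\omega_0=1$. For such magnitudes, $s<L$ and $\alpha_0=1$. On $\mathcal G$ we then have $\alpha\omega=1+\widetilde O(n^{-1/2})$, so $z^\dagger=z(\check\theta)+\widetilde O(s/n)$. Off $\mathcal G$ the regret is $\widetilde O(1)$. By (13), (15) and (18),
$$Y_n^\dagger=s^2\operatorname{tr}(H_nW)+o_p(1)\le\kappa(\theta)/\mathcal I+o_p(1).$$
Uniform integrability completes the proof. ∎

## Appendix C. Proofs in Section 3

**Proof of Theorem 1.** For $n<n_0$ the policy is PTO or a rule from Proposition 2 or 4, so it is safe. For large $n$ we verify Assumption 4 and compare the gain of $\tilde z$ with the cost in Proposition 5. Recall that $e^{-L^2/3}$ decays faster than every power of $1/n$.

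*Setting (a).* We have $a_i-pb_i=(\nabla A-p\nabla B)^\top\Sigma_n^{1/2}w_i/n$. Therefore
$$v=\frac{s^2}n\min_{p\in Z}\,(\nabla A-p\nabla B)^\top\Sigma_n^{1/2}V\Sigma_n^{1/2}(\nabla A-p\nabla B).\tag{19}$$
Thus $\hat v\le v\le Cs^2/n$, which gives parts 1 and 2 of Assumption 4. By Hoeffding's inequality, the variable $D$ in (11) is at most $L^2rh_n=\widetilde O(1/n)$ outside an event of probability $8me^{-L^2/2}$. This gives part 3.

The expected cost of switching is at most $n^3e^{-L^2/3}\,\mathbb E[\min\{1,v\}^2]$. The gain in Proposition 2 is the same expectation times a factor bounded away from zero for large $n$. So the gain covers the cost for all $n\ge n_0$, whatever $\theta$ and the noise law.

Under i.i.d. noise with $0<\sigma^2<\infty$, we have $V\to I$ and $s^2\to\sigma^2$. By (19) and Assumption 3(1), $nv$ is then bounded away from zero with probability tending to one. Hence $\Pr(\omega_0=1)\to1$.

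*Setting (b).* Assumption 4 follows from (7) and Lemma 1. If $\sigma>0$, then $\Pr(\omega_0=1)\to1$.

By log-convexity of moments, $\mathbb E\epsilon_1^{2j+2}\le M\,\mathbb E\epsilon_1^{2j}$ for $j=0,1,2$. The variable $s^4$ is a quadratic polynomial in $\epsilon_1^2$ whose coefficients are nonnegative and independent of $\epsilon_1$. Hence
$$\mathbb Es^6=\mathbb E[\epsilon_1^2s^4]\le M\,\mathbb Es^4 .$$
By Propositions 3 and 5, the net gain over PTO is at least
$$\big(cn^{-2}-CMn^{-3}-ne^{-L^2/3}\big)\,\mathbb Es^4 .$$
This is nonnegative for all $n\ge n_0$.

*Setting (c).* Put $x=\Sigma_n^{-1/2}\hat\theta$. Then
$$\|\tilde z-\hat\theta\|\le\frac{C\hat\sigma^2\|x\|}{n(\hat\sigma^2+\|x\|^2)}\le\frac{Cs}n .$$
By (12), $1-\|U\|\le P\pi\le1+\|U\|$, so $|\omega-\omega_0|\le\|U\|\,\omega_0$. With Lemma 1, this verifies Assumption 4. For fixed $\theta$ and $0<\sigma^2<\infty$, we have $\Pr(\omega_0=1)\to1$.

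The expected cost of switching is at most
$$ne^{-L^2/3}\;\mathbb E\frac{s^4}{s^2+\theta^\top\Sigma_n^{-1}\theta}.$$
Since $k_n\to m-2>0$ and $\lambda_n$ is bounded away from zero, the gain in Proposition 4 covers this cost for all $n\ge n_0$.

*Efficiency.* If $\sigma^2\mathcal I>1$, efficiency is the second claim of Proposition 6. If $\sigma^2\mathcal I=1$, it follows from safety and the first claim. Dividing by the limit $\kappa(\theta)\sigma^2$ for PTO gives the bound on the ratio. ∎

**Proof of Proposition 1.** *(i)* Let $z_n$ be safe under standard Gaussian noise. Put $u=\Sigma_n^{-1/2}(\hat\theta-\theta)$, which has law $N(0,I/n)$, and $G=\Sigma_n^{-1/2}(z_n-\hat\theta)$. Safety means that $\mathbb E[2u^\top Q_nG+G^\top Q_nG]\le0$ for all $\theta$.

Suppose that $G\ne0$ on a set of positive measure. For $0<c<1/\lambda_{\max}(Q_n)$ and every $\theta$,
$$\mathbb E\|u+cQ_nG\|^2-\mathbb E\|u\|^2=c\,\mathbb E\big[2u^\top Q_nG+c\,G^\top Q_n^2G\big]<0 .$$
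Conditioning on the sufficient statistic $\hat\theta$ preserves this improvement. That contradicts the admissibility of the usual estimator of a normal mean under squared error in dimensions one and two (Blyth 1951, Stein 1956a).

So $z_n=\hat\theta$ almost everywhere. Under Laplace noise, Proposition 6 then shows that the sequence is not efficient.

*(ii)* We adapt the stepwise Bayes argument of Meeden et al. (1985). Let $z_n$ be safe. We use induction on the number $j$ of distinct values in a sample $y\in\Theta^n$. For $j=1$, take zero noise. PTO is then exactly optimal, so $z_n$ must agree with it.

For $j\ge2$, fix distinct values $u_1,\dots,u_j\in\Theta$. Draw the $y_i$ independently from these values with probabilities $\pi_1,\dots,\pi_j$. This is an allowed model, with parameter $\theta(\pi)=\sum_l\pi_lu_l\in\Theta$. Let $n_l(y)$ count the occurrences of $u_l$ in $y$. Safety gives
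$$\sum_y\prod_l\pi_l^{n_l(y)}\,\Big[F\big(z_n(y),\theta(\pi)\big)-F\big(z(\bar y),\theta(\pi)\big)\Big]\ge0 .$$
By the induction hypothesis, only samples with every $n_l(y)\ge1$ contribute.

Divide by $\prod_l\pi_l$ and integrate over the simplex. Each remaining weight is proportional to a Dirichlet density under which $\theta(\pi)$ has mean $\bar y$. Since $F$ is affine in $\theta$, we obtain
$$\sum_yc(y)\,\big[F(z_n(y),\bar y)-F(z(\bar y),\bar y)\big]\ge0,\qquad c(y)>0 .$$
Every bracket is nonpositive, so every bracket vanishes. The maximizer is unique, and hence $z_n(y)=z(\bar y)$. ∎
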